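# Near-Optimal Data Streaming Algorithms for the Gapped Kolmogorov-Smirnov Test on High-Precision Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how much memory a streaming Kolmogorov-Smirnov test saves when its two thresholds are moved apart. The test reads $N$ keys of $L$ bits, once and in arbitrary order. It must reject if the statistic is at least $\epsilon$ and accept if it is at most $\epsilon/c$. Quantile sketches do this with $\Theta(L/\epsilon)$ bits when $L\ge 2\log N$ and $\epsilon\ge 1/N$, however large $c\ge2$ is. For known sample sizes and $L\ge c^{12}\log^8N$, we give a randomized test that uses $O\big(\frac{\log c}{c^2}\cdot\frac L\epsilon\big)$ bits. We also prove that $\Omega\big(\frac1{c^2}\cdot\frac L\epsilon\big)$ bits are necessary, for small $\epsilon$, equal samples of size at least $c/\epsilon$, and $L$ above a constant multiple of $c+\log(1/\epsilon)$. Thus, on long keys, testing is asymptotically cheaper than quantile sketching exactly when $c$ tends to infinity, and the saving is $c^2$ up to a factor $\log c$.**

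## I. Introduction

A streaming algorithm with little memory cannot always reproduce the verdict of the Kolmogorov-Smirnov (KS) test, since the statistic may fall arbitrarily near the critical value. It is therefore given two thresholds and may answer either way between them. Lall [14], who introduced streaming algorithms for the test, takes the critical values at significance levels 0.04 and 0.06 as an example, and meets this requirement with a quantile sketch of each sample. He leaves open whether a test can use asymptotically less space than every quantile sketch.

We ask what is gained by widening the gap. Fix the rejection threshold $\epsilon$ and lower the acceptance threshold to $\epsilon/c$. A quantile sketch still needs accuracy of order $\epsilon$, so it gains nothing. Yet for large enough $c$ the task is only to check that two distributions are identical, which a fingerprint can do. We determine what happens between these extremes, up to a factor $\log c$, when the keys are long.

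The idea is that hashing reveals roughly where two long keys first differ, though not which is smaller. Most of the missing comparisons are settled by later arrivals. Those that remain occur in chains, and in a chain long enough to affect the test, most comparisons are close to the preceding one, both in time and in bit position. It is enough to remember a $1/c$ fraction of the bits of a $1/c$ fraction of the relevant keys, and then to keep only a sample of those bits.

### A. Applications

**Testing at fixed significance levels:** Any two fixed levels give a constant $c$. Our lower bound shows that optimal quantile sketches are then optimal tests, already for keys of $2\log n$ bits, where $n$ is the sample size.

**Comparing nearly identical datasets:** Two replicas, or a dataset before and after a small perturbation, normally differ by far less than the amount that should raise an alarm. Here $c$ is large, and the keys may be long strings. Our algorithm addresses this case. Its constants are large and its interest is theoretical; we report no experiments.

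### B. Contributions

- We prove that the one-sample and two-sample tests need $\Omega(L/(c^2\epsilon))$ bits, provided $\epsilon\le1/500$, the samples have a common size of at least $c/\epsilon$, and $L\ge1000c+2\log(1/\epsilon)$. In the one-sample case, as in [14], the reference distribution is supplied after the stream.
- We give a two-sample test using $O(L\log c/(c^2\epsilon))$ bits when $c\ge2$, $L\ge c^{12}\log^8N$, and the sample sizes are known. It hashes parts of keys, so it is not comparison-based.
- We answer Lall's question, with memory measured in bits. At fixed significance levels no test beats quantile sketches. On long keys, any gap that tends to infinity is enough to beat them.

**Organization:** Section II reviews earlier work and Section III defines the problem. Section IV proves the lower bound, and Section V presents the algorithm. Section VI translates both results into significance levels. Section VII concludes.

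## II. Related Work

Lall [14] estimates the KS statistic from quantile sketches such as that of Greenwald and Khanna [10]. Eck et al. [7] implement a variant of this approach. In the comparison model, the space needed for quantiles has since been settled by Karnin, Lang and Liberty [13] and by Cormode and Veselý [6]. For integer keys, Gupta, Singhal and Wu [11] achieve $O(1/\epsilon)$ words, and Wang [20] proves their bit bound optimal among deterministic sketches. To our knowledge, combining [14] with [11] gives the best previous bound for our problem on long keys. Linear sketches of dyadic intervals [4], [5] can exploit cancellation between the samples, but they keep a sketch for each of the $L$ levels.

Lower bounds for quantiles do not carry over to a test, which outputs only one bit. Ta and Vu [19] use the Index problem to prove one-pass lower bounds for the related task of finding a decision tree split with small additive error. We know of no earlier lower bound for the KS test that grows with the key length and holds for large gaps.

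Lebeda and Tětek [15] test identity under the Kolmogorov distance in polylogarithmic space. Their data are independent draws and their reference distribution is known in advance. Our guarantee concerns the statistic of the actual data, in any order.

We borrow several techniques. The lower bound uses the direct-sum method of information complexity [1], [3], and the standard encoding of Augmented Index as a comparison of integers [17]. Locating a difference by hashing and reading the relevant bits later is the idea behind few-round protocols for Greater-Than [17]. Keeping labels only at the branching nodes of a trie is familiar from string indexing [8]. We also use the merge-and-halve buffers of [16], [18] and inverse-probability weighting [12].

## III. Preliminaries

### A. Problem Definition

A *key* is a string of $L$ bits, and keys are ordered lexicographically. A *word* is $L$ bits. The stream contains two samples, of sizes $n$ and $m$, with each key marked by its sample. The order is arbitrary but fixed in advance, and ties are allowed. We write $N=n+m$, and $\log$ is to base 2. If $F_n$ and $G_m$ are the empirical distribution functions, the KS statistic is
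$$D=\max_x|F_n(x)-G_m(x)|.$$

*Definition 1:* Let $0<\epsilon<1$, $c>1$ and $\tau=\epsilon/c$. An *$(\epsilon,c)$-test* is a randomized one-pass algorithm that knows $n,m,L,\epsilon,c$. It accepts with probability at least $2/3$ if $D\le\tau$, and rejects with probability at least $2/3$ if $D\ge\epsilon$. Its *memory* is the largest number of bits it keeps between arrivals.

In the one-sample version, $G_m$ is replaced by a distribution function on the keys, supplied in full after the stream.

### B. Quantile Sketches

The deterministic sketch of [11] estimates $F_n$ everywhere to within $\delta$ using $O(\delta^{-1}(L+\log n))$ bits. Taking $\delta=(\epsilon-\tau)/5$ gives an $(\epsilon,c)$-test with $O((L+\log N)/\epsilon)$ bits whenever $c$ is bounded away from 1. Conversely, a sketch with small error $\delta$ needs $\Omega(\delta^{-1}\log(\delta2^L))$ bits, even if it is randomized [11].

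### C. A Tail Bound

We use the maximal form of Bernstein's inequality [9]. If $Z_1,Z_2,\ldots$ are independent with mean zero, $|Z_j|\le a$, and total variance at most $\sigma^2$, then
$$\Pr\Big[\max_k\Big|\sum_{j\le k}Z_j\Big|\ge y\Big]\le2\exp\Big(-\frac{y^2}{2\sigma^2+2ay}\Big).\tag{1}$$

## IV. Lower Bound

We divide the keys into $\Theta(1/\epsilon)$ windows and place a chain of $\Theta(c)$ comparisons in each. Every comparison involves $\Theta(L/c)$ bits. In a far input, many comparisons in one window are reversed.

**Theorem 1:** Let $c>1$, $\epsilon\le1/500$, $n=m\ge c/\epsilon$ and $L\ge1000c+2\log(1/\epsilon)$. Every one-sample or two-sample $(\epsilon,c)$-test has memory $\Omega(L/(c^2\epsilon))$.

*Proof:* Let $S$ be the memory, and put
$$h=\lceil200c\rceil,\qquad W=\lfloor1/(\tau h)\rfloor,\qquad \ell=\lfloor L/(4h)\rfloor,\qquad r=\lfloor\tau n\rfloor.$$
Then $W=\Theta(1/\epsilon)$, $\ell=\Theta(L/c)$ and $\tau/2\le r/n\le\tau$.

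We use four symbols $0<*<1<\top$, each encoded in two bits. For a bit $\xi$, define a distribution $\nu_\xi$ on pairs $(A,Z)$ of strings of length $\ell$:

- With probability $1/2$ the pair is *idle*. Then $A$ is uniform in $\{0,1\}^\ell$ and $Z=\top0\cdots0$.
- Otherwise, choose $t$ uniformly in $\{1,\ldots,\ell\}$ and $A$ uniformly in $\{0,1\}^\ell$ subject to $A[t]=\xi$. Put $Z=A[1]\cdots A[t-1]*0\cdots0$.

We have $A>Z$ if $\xi=1$ and the pair is not idle, and $A<Z$ otherwise. The law of $Z$ does not depend on $\xi$.

Given pairs $(A^w_j,Z^w_j)$ for $w\le W$ and $j\le h$, form the keys
$$X^w_j=w\,Z^w_1\cdots Z^w_{j-1}A^w_j\,0\cdots0,\qquad Y^w_j=w\,Z^w_1\cdots Z^w_j\,0\cdots0,$$
where $w$ is encoded in $\lceil\log W\rceil$ bits. These fit in $L$ bits. The first sample has $r$ copies of each $X^w_j$, and the second has $r$ copies of each $Y^w_j$. Both are padded to size $n$ with the largest key.

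The first sample arrives first. Its padding is followed by $h$ phases, and phase $j$ contains the copies of $X^1_j,\ldots,X^W_j$. The algorithm is then given the whole second sample at once. This covers both versions of the test.

Under the distribution $P$, all pairs are independent with law $\nu_0$. Then $X^w_j<Y^w_j\le X^w_{j+1}$, so $D\le r/n\le\tau$.

The distribution $Q^w$ is the same, except that the pairs in window $w$ have law $(\nu_0+\nu_1)/2$. If $A^w_j>Z^w_j$, then $X^w_j>Y^w_h$. The number of such $j$ is binomial with parameters $h$ and $1/4$. By Chebyshev's inequality it is at least $h/8$, except with probability $12/h\le0.06$. In that case, evaluating at $Y^w_h$ gives $D\ge hr/(8n)\ge\epsilon$.

Let $M_j$ be the memory state after phase $j$, and let $Z_j=(Z^w_j)_w$. Define the *transcript* to be the algorithm's random bits followed by $M_1,Z_1,\ldots,M_h,Z_h$. It determines the output, so its laws under $P$ and $Q^w$ have total variation distance at least $1/3-0.06>1/4$. By Pinsker's inequality, their relative entropy satisfies
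$$\mathrm{KL}(P\,\|\,Q^w)\ge1/8\quad\text{for every }w.\tag{2}$$

Now fix $j$ and the transcript before $M_j$, and drop the index $j$. The state $M$ is a fixed function of $A^1,\ldots,A^W$. Let $P_0$ be the law of $(M,Z)$ when all the pairs have law $\nu_0$. Let $P^w_1$ be its law when pair $w$ has law $\nu_1$ instead. The conditional law of $(M,Z)$ under $Q^w$ is $\bar P^w=(P_0+P^w_1)/2$.

Write $Z^{-w}$ for $Z$ without coordinate $w$. Let $I_w$ be the mutual information $I(A^w;M\mid Z^{-w})$ when $A^w$ is uniform and the other pairs have law $\nu_0$. Suppose a fair bit $\xi$ selects the law $\nu_\xi$ for pair $w$. An idle pair reveals nothing about $\xi$. Given a position $t$, the string $A^w$ is uniform, $\xi=A^w[t]$, and $Z^w$ reveals exactly the preceding bits. Hence
$$\tfrac12\mathrm{KL}(P_0\|\bar P^w)\le I(\xi;M,Z)=\frac1{2\ell}\sum_{t=1}^\ell I\big(A^w[t];M\mid A^w[1..t-1],Z^{-w}\big)=\frac{I_w}{2\ell}.$$

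When all pairs have law $\nu_0$, the strings $A^w$ are independent given $Z$. Each pair is idle with probability $1/2$, and its string is then uniform. Therefore
$$S\ge I(A^1,\ldots,A^W;M\mid Z)\ge\sum_wI(A^w;M\mid Z)\ge\frac12\sum_wI_w.$$
It follows that $\sum_w\mathrm{KL}(P_0\|\bar P^w)\le2S/\ell$, for every phase and every earlier transcript. The chain rule gives $\sum_w\mathrm{KL}(P\|Q^w)\le2hS/\ell$. With (2), this yields $S\ge W\ell/(16h)=\Omega(L/(c^2\epsilon))$. ■

## V. Two-Sample Test

Throughout this section $c\ge c_0$, where $c_0$ is a sufficiently large absolute constant. Smaller gaps will be handled by quantile sketches.

### A. Thinning the Stream

We first replace the stream by a short sequence of *items* $(x_t,\omega_t)$, $t=1,\ldots,s$. Each has a key $x_t$ and a nonzero signed *weight* $\omega_t$. The *mass* of an item is $|\omega_t|$. Put $f(x)=\sum_{x_t\le x}\omega_t$.

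**Observation 1:** Such a sequence can be produced online using $O((L+\log N)/(c^2\epsilon)+\log N)$ bits, with weights of $O(\log N)$ bits. With probability at least $0.99$, its length is $s=O(\min\{N,\,c^4\epsilon^{-1}\log^3N\})$, its total mass is at most 10, and $|f-(F_n-G_m)|\le\tau$ everywhere.

*Proof:* Put $H=\lceil\log N\rceil$, $k=\lfloor1/(c^2\epsilon H)\rfloor$ and $s_0=\lceil100c^4H^3/\epsilon\rceil$. We describe the treatment of the first sample. The second is treated in the same way, with signs reversed.

Select each element independently with probability $p=\min\{1,s_0/n\}$, and output it with weight $1/(pn)$. Let $\xi_i$ indicate that element $i$ is selected.

If $k\ge1$, also insert every element into buffer 0 of a sequence of $H$ buffers. When buffer $j$ holds $2k$ keys, sort them, pair adjacent keys, move the smaller of each pair to buffer $j+1$, and empty buffer $j$. A surviving key represents all the elements that its pair represented, and it carries a count of how many were selected. At the end, output each stored key with weight $\sum_i(1-\xi_i/p)/n$, summed over the elements it represents. Omit zero weights.

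Fix $x$. An element contributes to the error at $x$ only if $x$ separates it from its final representative, and it then contributes $\pm(\xi_i/p-1)/n$. Buffer $j$ is emptied at most $n/(2k2^j)$ times. Each time, at most one pair straddles $x$, so at most $2^j$ elements have their representative moved across $x$. The number of contributing elements is thus at most $Hn/(2k)\le c^2\epsilon H^2n$. The bound $c^2\epsilon H^2n$ also holds for $k=0$, since it then exceeds $n$.

The set of contributing elements does not depend on the $\xi_i$. If $p=1$ there is no error. Otherwise the error has variance at most $\tau^2/(100H)$, and its terms are bounded by $\tau/(100H)$. By (1), it exceeds $\tau/2$ in absolute value with probability at most $2e^{-8H}$. We take a union bound over the at most $N$ relevant thresholds in the two samples.

Finally, (1) shows that at most $2pn$ elements are selected, except with probability $2e^{-s_0/4}$. The selected items then have total mass at most 2, and the stored keys have total mass at most 3. ■

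From now on we fix a sequence with these properties. "Time $t$" means just after item $t$ has arrived.

### B. A Trie with Missing Labels

Let $B$ be a power of two with $\sqrt L\le B<2\sqrt L$. Pad each key with zeros and cut it into $B$ blocks of $b=\lceil L/B\rceil$ bits. The keys seen so far form a trie of depth $B$. The *label* of a node is its last block. Its weight and mass are the totals over the items that have passed through it.

We store a hash of each label, so we know the shape of the trie and the path of every item. Ordering the children of a node requires their actual labels.

The *first child* of a node is the one created earliest. The others are its *later children*, and their subtrees are its *later subtrees*. A node $v$ with at least two children is a *fork*. Let $\theta(v)$ be the index of the item that created its second child.

Whenever an item passes through a fork or creates one, we record the label of the child it enters. This records at most $2s$ labels. The only child of a fork $v$ that can be missed is the first, and only if no item enters it after $\theta(v)$. If this is so at the end of the stream, we call $v$ *stale*. To obtain its missing label, we must already be holding that label when item $\theta(v)$ arrives. The following sets say where to look.

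*Definition 2:* A fork is a *$u$-fork* if its first child has mass at least $u$ and its later children have total mass at least $u$. A fork $v$ is *$\delta$-recent* at time $t$ if items $\theta(v),\ldots,t$ have total mass at most $\delta$. For $d\ge1$, the set $\mathcal N_t(u,\delta,d)$ contains a node $z$ if, at time $t$, there is a $\delta$-recent $u$-fork $v$ such that either

1. $z$ is $v$ or an ancestor of $v$, at distance less than $d$; or
2. $z$ has mass at least $u$ and lies in a later subtree of $v$, at distance at most $d+1$ from $v$.

For $d<1$ the set is empty.

**Observation 2:** $|\mathcal N_t(u,\delta,d)|\le6d\delta/u$.

*Proof:* A family of disjoint subtrees of total mass $\mu$ contains at most $\max\{0,\mu/u-1\}$ $u$-forks. This follows by induction, since the bound is superadditive and a $u$-fork with sides of masses $\mu_1,\mu_2\ge u$ gives $1+(\mu_1/u-1)+(\mu_2/u-1)$.

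Call a $\delta$-recent $u$-fork *outer* if it is not in a later subtree of another one. The later subtrees of the outer forks are disjoint and have total mass at most $\delta$. An outer fork whose later subtrees have mass $\mu$ accounts for at most $\mu/u$ of the $\delta$-recent $u$-forks, including itself. So there are at most $\delta/u$ such forks, and at most $2d\delta/u$ nodes of the first kind.

Within the later subtrees of the outer forks, the nodes of mass at least $u$ form a forest with at most $\delta/u$ leaves. Split it into at most $2\delta/u$ downward chains, starting a chain at each root and at each node with a sibling in the forest. Let $z$ be of the second kind, with fork $v$. The child of $v$ leading to $z$ starts a chain: either $v$ is outer, or $v$ and its first child belong to the forest. Thus $z$ is among the first $2d$ nodes of its own chain. There are at most $4d\delta/u$ such nodes. ■

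### C. Stale Forks along a Path

We use the parameters
$$\rho=8\tau,\quad\eta=\frac{\epsilon}{2000},\quad u_i=\rho2^{-i},\quad\eta_i=\eta2^{-i/3},\quad\lambda_i=\frac{u_i}{\eta_i}=\frac{16000}{c}\,2^{-2i/3}$$
for $i\ge0$. Note that $\sum_iu_i=2\rho$, $\sum_i\eta_i<5\eta$ and $\sum_i\eta_i^2<3\eta^2$.

Consider a downward path $v_0,\ldots,v_p$ from the root of the final trie. For $j<p$, let $g_j$ be the total weight of the children of $v_j$ that precede $v_{j+1}$. Then $g_0+\cdots+g_{j-1}$ is the weight of all items to the left of $v_j$.

A stale fork $v_j$ with $j<p$ is *descending* if $v_{j+1}$ is a later child, and *ascending* otherwise. Its *far side* is the first child in the descending case, and the set of later children in the ascending case. Its *uncertainty* is the smaller of $\rho$ and the mass of its far side.

We call this stale fork a *link* if $v_{j+1}$ has mass at least $\rho$. The *scale* of a link is the least $i$ such that $u_i$ is at most its uncertainty. A link of scale $i$ is a $u_i$-fork with uncertainty at most $2u_i$. Links with the same direction and scale form a *class*.

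Order each class by $\theta$. If $v'$ immediately precedes $v$ in its class, define:

- the *distance* of $v$, which is the absolute difference between their depths;
- the *delay* of $v$, which is the mass of items $\theta(v'),\ldots,\theta(v)-1$;
- the *span* of $v$, which is the least power of two (negative exponents allowed) that is at least $\max\{\text{distance}/B,\ \text{delay}/10\}$.

A link of scale $i$ is *short* if it has a predecessor and its span is at most $\lambda_i$. All these notions can be computed without knowing any labels.

**Observation 3:** The following hold on every such path.

(a) Depth is monotone along each class, and the spans in a class sum to at most 4.

(b) The stale forks that are not short links have total uncertainty at most $10\rho+80\eta$.

(c) Let $v$ be a link of scale $i$ with distance at most $d$ and delay at most $\delta$. Let $z$ be its first child, and let $t_0$ be the last item to enter $z$. Then $z\in\mathcal N_t(u_i,\delta,d)$ whenever $t_0\le t<\theta(v)$.

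*Proof:* A fork further down the path from a descending link lies in one of that link's later subtrees, so it became a fork later. A fork further down from an ascending link lies under that link's first child, so by staleness it became a fork earlier. This proves monotonicity. The distances in a class therefore sum to at most $B$, and the delays sum to at most 10. Rounding at most doubles each span, which proves (a).

Among the stale forks that are not links, the highest has uncertainty at most $\rho$. The far sides of the others are disjoint and lie under a node of mass less than $\rho$. Together these forks contribute at most $2\rho$. By (a), a class of scale $i$ has at most $1+4/\lambda_i$ links that are not short, and they contribute at most $2u_i+8\eta_i$. Summing over both directions and all scales proves (b).

For (c), let $v'$ be the predecessor of $v$. Suppose first that the links are descending. Then $z$ lies in a later subtree of $v'$, at distance at most $d+1$. By time $t_0$, both $z$ and the first child of $v'$ have their final masses, which are at least $u_i$. Suppose instead that the links are ascending. Then $z$ is $v'$ or an ancestor of $v'$, at distance less than $d$, and the subtree of $v'$ is complete by time $t_0$. In both cases $v'$ is a $u_i$-fork from time $t_0$ on, and it remains $\delta$-recent through time $\theta(v)-1$. ■

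### D. Two-Sample Algorithm

We keep a cache of labels, sampled in two ways. Sampling single labels lets us estimate sums along a few paths. Sampling whole regions lets us certify that the samples differ, with no risk of a false rejection on the many remaining paths.

Each node $z$ receives an independent uniform number $r_z\in\{1/B,2/B,\ldots,1\}$. Put $\Gamma=\ln(2000c^{10})$. For a power of two $\lambda\in[1/B,\lambda_i]$, let $q_{i,\lambda}$ be $\min\{1,\Gamma\lambda_i^2/\lambda\}$ rounded up to a multiple of $1/B$. The unrounded value is at least $1/B$, so rounding at most doubles it.

Let $d\ge1$ be a power of two in $(B/c^5,B]$, and let $y$ be a node whose depth is a multiple of $d$. The *region* $(y,d)$ consists of the proper descendants of $y$ within distance $2d$. Each region is *on* independently with probability $5000/c$. A node lies in at most two regions for each $d$, and hence in $O(\log c)$ regions.

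Put
$$\mathcal U_t(d)=\bigcup_i\mathcal N_t\big(u_i,\,10\lambda_i,\,\min\{d,\lambda_iB\}\big).$$
A node $z$ is *retained* at time $t$ if one of the following holds.

- **(R1)** $z\in\mathcal N_t(u_i,10\lambda,\lambda B)$ and $r_z\le q_{i,\lambda}$, for some $i$ and some power of two $\lambda\in[1/B,\lambda_i]$.
- **(R2)** $z\in\mathcal U_t(B/c^5)$.
- **(R3)** $z\in\mathcal U_t(d)$ and $z$ lies in a region $(y,d)$ that is on, where $y$ currently has mass less than $c^{-10}$.

**Algorithm 1** Insert$(x_t,\omega_t)$

1. Follow the hashed blocks of $x_t$ down the trie, creating nodes and their random choices as needed. Store $\omega_t$ and a pointer to the leaf.
2. At each fork on this path, record the label of the child on the path. Also record the label of the first child if it is in the cache.
3. Put the labels of all nodes on the path in the cache.
4. Remove from the cache every node that is not retained at time $t$.

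Recorded labels are never discarded. Consequently, the label of the first child of a stale fork $v$ is recorded if that child is retained from its last visit through time $\theta(v)-1$.

A *completion* places each first child whose label is unrecorded somewhere among its siblings, and so orders the leaves. The true order is one completion. A completion is *balanced* if every initial run of leaves has weight in $[-2\tau,2\tau]$. In a balanced completion, every run of consecutive leaves has weight in $[-4\tau,4\tau]$.

A node is *heavy* if it is the root or has final mass at least $c^{-10}$. A *heavy path* is a maximal downward path of heavy nodes starting at the root. There are at most $10c^{10}$ heavy paths.

On a heavy path, define $\hat g_j=g_j$ if $v_j$ is not a stale fork. If it is a stale fork, with first child $z$, let $g^0_j$ be the value that $g_j$ would have if $z$ were leftmost. Define
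$$\hat g_j=\begin{cases}g_j^0+(g_j-g^0_j)\,\mathbf 1[r_z\le q_{i,\lambda}]/q_{i,\lambda}&\text{if $v_j$ is a short link of scale $i$ and span $\lambda$,}\\ g^0_j&\text{otherwise.}\end{cases}$$
This can be computed. When $r_z\le q_{i,\lambda}$, Observation 3(c) and (R1) ensure that the label of $z$ was recorded.

**Algorithm 2** Decide

1. If no completion is balanced, reject.
2. If some partial sum $\hat g_0+\cdots+\hat g_j$ on some heavy path exceeds $0.2\epsilon$ in absolute value, reject.
3. Otherwise, accept.

**Theorem 2:** For every $c\ge2$ there is a two-sample $(\epsilon,c)$-test with memory
$$O\Big(\frac{\log c}{c^2}\cdot\frac L\epsilon+\frac{c^4}{\epsilon}\sqrt L\,\log^3N\,\log(NL)\Big).$$
If $L\ge c^{12}\log^8N$, this is $O(L\log c/(c^2\epsilon))$.

*Proof:* For $c<c_0$, use the quantile sketches of Section III-B. Otherwise, thin the stream and run Algorithms 1 and 2. We prove correctness here, assuming that no hashes collide. Section V-E bounds the memory and the remaining failure probabilities.

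Call the trie *tame* if each of the following has weight in $[-\rho,\rho]$: every leaf, every first child of a fork, and every run of children that are consecutive among the later children of a fork. Each of these is a run of consecutive leaves in any completion, possibly with one first child removed. So a balanced completion can exist only if the trie is tame.

If $D\le\tau$, the true order is balanced. Hence a trie that is not tame has $D>\tau$, and step 1 rejects it, as it may. Assume from now on that the trie is tame. This property does not depend on the random choices of nodes and regions. It implies that $|g_j|\le2\rho$. It also implies that moving the first child of a stale fork $v_j$ changes $g_j$ by at most the uncertainty of $v_j$.

*Accuracy on heavy paths.* Fix a heavy path. At its short links, the errors $\hat g_j-g_j$ are independent with mean zero, and they vanish when $q_{i,\lambda}=1$. For any other short link, of scale $i$ and span $\lambda\le\lambda_i$,
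$$|\hat g_j-g_j|\le\frac{2u_i}{q_{i,\lambda}}\le\frac{2\eta}{\Gamma},\qquad \operatorname{Var}(\hat g_j)\le\frac{4u_i^2}{q_{i,\lambda}}\le\frac{4\eta_i^2\lambda}{\Gamma}.$$
By Observation 3(a), the total variance is at most $96\eta^2/\Gamma$. By (1), all partial sums of these errors are at most $20\eta$ in absolute value, except with probability $2e^{-\Gamma}$. We add the bound of Observation 3(b) and take a union bound over the heavy paths. With probability at least $0.99$, every partial sum in step 2 is then within $10\rho+100\eta\le0.1\epsilon$ of its true value. We call this event *accuracy*.

*Close samples.* If $D\le\tau$, step 1 does not reject, and all the true partial sums lie in $[-2\tau,2\tau]$. Under accuracy, the algorithm accepts.

*Far samples.* If $D\ge\epsilon$, some leaf $x$ has $|f(x)|\ge\epsilon-\tau$. On the path to $x$, let $v_{j_0}$ be the last heavy node. Since $f(x)$ equals $\sum_jg_j$ plus the weight of the leaf,
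$$\Big|\sum_{j<j_0}g_j\Big|+\Big|\sum_{j>j_0}g_j\Big|\ge\epsilon-\tau-3\rho\ge0.8\epsilon.$$
The first sum is a partial sum on a heavy path. If its absolute value is at least $0.4\epsilon$, the algorithm rejects under accuracy. Otherwise suppose that $\sum_{j>j_0}g_j\ge0.4\epsilon$; the negative case is symmetric.

Work on the path to $x$. Let $E_j$ be the uncertainty of $v_j$ if $v_j$ is a stale fork but not a short link, and let $E_j=0$ otherwise. By Observation 3(b),
$$\sum_{j>j_0}(g_j-E_j)\ge0.3\epsilon,$$
and each term is at most $2\rho$. Scan these terms in order, ending a *piece* whenever its sum first reaches $10\rho$. Each piece has sum less than $12\rho$, and the remainder has sum less than $10\rho$. There are therefore at least $0.3\epsilon/(12\rho)-1=c/320-1$ pieces.

Call a piece $J$ *exposed* if the first child's label is recorded at every short link in $J$ whose predecessor is also in $J$. By monotonicity, each class has at most one link in $J$ with a predecessor outside $J$. These links have total uncertainty at most $2\sum_i2u_i=8\rho$. So if $J$ is exposed, the values $g'_j$ in any completion satisfy
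$$\sum_{j\in J}g'_j\ge\sum_{j\in J}(g_j-E_j)-8\rho\ge2\rho>4\tau.$$
The left side is the weight of a run of consecutive leaves in that completion. Hence no completion is balanced, and step 1 rejects.

It remains to show that some piece is likely to be exposed. If $|J|\le B/c^5$, then $J$ is exposed by Observation 3(c) and (R2). Suppose every piece is longer. For a piece $J$ starting at depth $j_1$, let $d$ be the power of two with $d/2<|J|\le d$. Let $y$ be the node of the path at depth $d\lfloor j_1/d\rfloor$. The region $(y,d)$ contains all children of the nodes $v_j$ with $j\in J$. If this region is on and $y$ is not heavy, then $J$ is exposed by Observation 3(c) and (R3).

At most two pieces give the same region. For each $d$, at most one of these regions has $y$ heavy, since the depth of $y$ must then be $d\lfloor j_0/d\rfloor$. The number of distinct regions with $y$ not heavy is thus at least
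$$\tfrac12(c/320-1)-5\log c-1\ge c/1000.$$
The probability that none is on is at most $e^{-5}<0.01$. ■

### E. Computational Analysis

Let $V=B/(c^2\epsilon)$. We show that, with high probability, $O(V\log c+\log(s+1))$ nodes are retained at every time.

*Rule (R1).* By Observation 2, the expected number retained at a given time is at most
$$\sum_i\sum_{\lambda\le\lambda_i}\frac{60\lambda^2B}{u_i}\cdot\frac{2\Gamma\lambda_i^2}{\lambda}\le240\,\Gamma B\sum_i\frac{u_i^2}{\eta_i^3}=O(V\log c).$$
The count is a sum of independent indicators. By (1) and a union bound, it is $O(V\log c+\log(s+1))$ at all times, with probability at least $0.99$.

*Rule (R2).* Using Observation 2 and $\min\{a,a'\}\le a^{1/4}a'^{3/4}$,
$$|\mathcal U_t(B/c^5)|\le\sum_i\frac{60B\,c^{-5/4}\lambda_i^{3/4}}{\eta_i}=O\Big(V\sum_i2^{-i/6}\Big)=O(V).$$

*Rule (R3).* Observation 2 gives
$$|\mathcal N_t(u_i,11\lambda_i,\lambda_iB)|=O(cV2^{-i/3}).\tag{3}$$
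The scales with $2^i>c^3$ therefore contribute $O(V)$ nodes in all. The remaining scales have $u_i\ge\rho/c^3$ and $\lambda_i\ge c^{-3}$.

Group the times $t$ by the value of $\lfloor c^3(|\omega_1|+\cdots+|\omega_t|)\rfloor$. This gives $O(c^3)$ groups. Fix a group, with last time $t^*$. For a region $R=(y,d)$, let $C_R$ be the set of nodes that $R$, if on, would retain through the remaining scales at some time in the group. This set does not depend on which regions are on.

Every $C_R$ lies in $\bigcup_i\mathcal N_{t^*}(u_i,11\lambda_i,\lambda_iB)$, because masses never decrease and less than $c^{-3}$ mass arrives between any time in the group and $t^*$. Each node is in $O(\log c)$ regions, so (3) gives $\sum_R|C_R|=O(cV\log c)$.

If $C_R$ is nonempty, consider the last time in the group at which $y$ has mass less than $c^{-10}$. At that time every node of $C_R$ lies under $y$ and has mass at least $\rho/c^3$. Counting one depth at a time gives $|C_R|\le Bc^{-7}/\rho\le V/c^4$.

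The sum of $|C_R|$ over the regions that are on thus has mean $O(V\log c)$ and variance $O(V^2c^{-4}\log c)$. By Chebyshev's inequality, it exceeds its mean by $V\log c$ with probability $O(c^{-4})$. Summed over all groups, this probability is $O(1/c)\le0.01$.

*Total.* The cached and recorded labels occupy
$$O\big((V\log c+s)\,b\big)=O\big(L\log c/(c^2\epsilon)+s\sqrt L\big)$$
bits. The trie has at most $sB+1$ nodes. A universal hash function with values of $O(\log(NL))$ bits separates all distinct labels with probability at least $0.99$, and its seed has $O(b+\log(NL))$ bits. The hashes, pointers, weights and random choices take $O(s\sqrt L\log(NL))$ bits. Observation 1 now gives the first bound of Theorem 2. The second follows by substituting $L=c^{12}\log^8N$, since $\log(NL)/\sqrt L$ decreases beyond that value.

The algorithm stops and answers arbitrarily if it would exceed this memory bound. There are six failure events: thinning, hashing, accuracy, exposure, and the two cache bounds. Their probabilities sum to at most $0.06$.

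We have not optimized the running time. Step 1 of Algorithm 2 can be carried out by enumerating the completions, each of which has a description of $O(s\log s)$ bits.

## VI. Picking $c$

Take $n=m$ large. The KS test rejects at level $\alpha$ when $\sqrt{n/2}\,D$ exceeds a critical value $K_\alpha$. Suppose we must accept below the critical value at level $\alpha$, and reject above the one at a smaller level $\alpha'$. Then $\tau=K_\alpha\sqrt{2/n}$ and $c=K_{\alpha'}/K_\alpha$.

**Two fixed levels:** Here $c$ is a constant. For $L\ge2\log n$, Theorem 1 and Section III-B show that the optimal memory is $\Theta(\sqrt n)$ words. This holds for the pair $0.06$ and $0.04$ used in [14], and equally for $0.5$ and $10^{-100}$.

**A growing gap:** Keep $\alpha$ fixed and let $\alpha'$ decrease, with $c\ge2$, $c\tau\le1/500$ and $L\ge c^{12}\log^8N$. Quantile sketches of accuracy $\Theta(c\tau)$ need $\Theta(\sqrt n/c)$ words. The optimal test needs between $\Omega(\sqrt n/c^3)$ and $O(\sqrt n\log c/c^3)$ words.

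The two theorems also locate the point at which testing becomes cheaper than sketching.

**Corollary 1:** Let $n=m\to\infty$, $\epsilon=\Theta(1/\sqrt n)$, $L/\log^8n\to\infty$ and $c=c(n)\ge2$. An $(\epsilon,c)$-test with memory $o(L/\epsilon)$ exists if and only if $c\to\infty$.

*Proof:* If $c$ is bounded along a subsequence, apply Theorem 1. If $c\to\infty$, apply Theorem 2 with the gap $c'=\min\{c,(L/\log^8N)^{1/12}\}$, which also tends to infinity. An $(\epsilon,c')$-test is an $(\epsilon,c)$-test. ■

Some assumption on the key length is necessary. Suppose $t$ players hold subsets of $\{1,\ldots,\nu\}$ that are either pairwise disjoint, or disjoint apart from one element common to all. Distinguishing these cases takes $\Omega(\nu/t)$ bits of one-way communication [2]. Put $n=\lceil c/\epsilon\rceil$, $t=\lceil2c\rceil$ and $\nu=n-t$. For each element $i$ that a player holds, insert $2i$ into the first sample and $2i+1$ into the second, and finally pad both with a common key. Then $D\le1/n\le\tau$ in the first case, and $D=t/n\ge\epsilon$ in the second. For small $\epsilon$, a test therefore needs $\Omega(1/(c\epsilon))-O(\log n)$ bits, even when $L=O(\log n)$. At $c=\epsilon^{-1/2}$ this is far more than $L\log c/(c^2\epsilon)$.

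## VII. Conclusions

We have shown that, on long keys, separating the thresholds of a streaming KS test by a factor $c$ reduces its memory below that of a quantile sketch by a factor between order $c^2/\log c$ and order $c^2$. At fixed significance levels, optimal quantile sketches are optimal tests up to a constant factor.

Several questions remain. We have not closed the factor $\log c$ between the bounds. The condition $L\ge c^{12}\log^8N$ is probably much stronger than needed, and the optimal memory for shorter keys and growing gaps is unknown. It would also be useful to remove the need to know the sample sizes, and to obtain the same memory bound with fast updates.
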